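# THE OVERDETERMINATION RATIO OF INCOHERENT PERTURBATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many equations a Least Squares problem needs for its perturbation structure to be incoherent at every value of the unknown. For $m\times n$ structure matrices with orthonormal columns, the Welch bound for subspaces shows that coherence $\mu$ costs an overdetermination ratio $m/n$ of order $\mu^{-2}$. We show that this cost can be traded against the condition number $\kappa$ of the structure matrices. For complex unknowns, every structure with at least $\mu^{-2}$ matrices satisfies

$$\frac mn\ \ge\ c\,\exp\frac{2\ln^2(1/\mu)}{\ln(\kappa^2/\mu)} .$$

Real structures attain this bound up to a constant factor when $\kappa\asymp\mu^{-L/2}$ for an integer $L$, even with superpolynomially many matrices. The exponent has the right order down to nearly square systems. In particular, any fixed sparsity can be certified for all unknowns at once with $m\le(1+\eta)n$ and $\exp(n^{\Omega(1)})$ candidate perturbations.

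***Index Terms*—** Structured Perturbations, Coherence, Welch Bound, Matrix Identification, Condition Number

## I. INTRODUCTION

Channel identification and deconvolution lead to overdetermined systems $A_0x_0=y_0$ whose $m\times n$ coefficient matrix is itself uncertain. Pilanci and Arikan [1] model the observed matrix as $A_0+\sum_{i=1}^N p_iA_i$, with known $A_i$ and a $k$-sparse vector $p$. For known $x_0$ they show that Basis Pursuit recovers $p$ if the dictionary $[A_1x_0\,|\cdots|\,A_Nx_0]$ has coherence below $1/(2k-1)$. This test depends on $x_0$, which the designer may not control. Their condition $A_i^TA_j=0$ passes it at every $x_0\neq0$, but for full-rank $A_i$ it forces $m\ge Nn$. We ask for the smallest ratio $m/n$ at which the test can be passed at every $x_0\ne0$.

When each $A_i$ has orthonormal columns, the answer follows from subspace packing. The worst coherence over complex $x_0$ is then within a factor two of the block coherence $\max_{i\neq j}\|A_i^*A_j\|$. The Welch bound [2] extends to block coherence [3], and random subspaces match it in order [4]. For many matrices this gives $m/n\asymp\mu^{-2}$, a ratio of order $k^2$.

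We know of no earlier treatment of general $A_i$. They cannot be orthonormalized separately, since they all act on the same vector, and the answer turns out to be different. Section II proves a lower bound in terms of their condition numbers, and Section III constructs structures that match it. The constructions borrow the collision pattern of induced matchings and coded caching [5], [6], and the Reed–Muller derandomization behind the short code [7].

## II. A WELCH BOUND FOR PERTURBATION STRUCTURES

Throughout, $0<\mu\le1/3$ and $N\ge2$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1:** Matrices $A_1,\dots,A_N\in\mathbb C^{m\times n}$ of full column rank form a *$(\mu,\kappa)$-structure* if each has condition number at most $\kappa$ and

$$|\langle A_ix,A_jx\rangle|\le\mu\,\|A_ix\|\,\|A_jx\|\qquad\text{for all }x\in\mathbb C^n,\ i\ne j. \tag{1}$$

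We write

$$R\triangleq\ln\frac1\mu,\qquad E\triangleq\frac{2R^2}{R+2\ln\kappa}.$$

Condition (1) allows the ranges of $A_i$ and $A_j$ to intersect. The following lemma bounds their overlap after a suitable weighting.

**Lemma 2.1:** (Weighted Overlap) Let $A_1,A_2$ have full column rank and satisfy (1). Put $Q_i=A_i^*A_i$. For $0<\beta\le1$,

$$\big(\operatorname{tr}(A_1A_1^*)^\beta(A_2A_2^*)^\beta\big)^{1/2}\le(1+3\mu)(24\sqrt\mu)^\beta\big(\operatorname{tr}Q_1^\beta Q_2^\beta\big)^{1/2}+3\mu\big(\|Q_1^\beta\|_F\|Q_2^\beta\|_F\big)^{1/2}.$$

*Proof:* For $s>0$ define the Hilbert norm $\|x\|_s^2=s\|A_1x\|^2+s^{-1}\|A_2x\|^2$. By (1), $|\langle A_1x,A_2x\rangle|\le\frac\mu2\|x\|_s^2$. Over $\mathbb C$ the operator norm is at most twice the numerical radius, so

$$|\langle A_1x,A_2x'\rangle|\le\mu\|x\|_s\|x'\|_s. \tag{2}$$

Minimizing over $s$ gives

$$|\langle A_1x,A_2x'\rangle|\le\mu\big(\|A_1x\|\|A_2x'\|+\|A_2x\|\|A_1x'\|\big). \tag{3}$$

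Choose an invertible $T$ and a positive diagonal $\Lambda$ with $Q_1=T^*\Lambda^{-1}T$ and $Q_2=T^*\Lambda T$. Then $T^*T$ is the geometric mean $Q_1\#Q_2$. Also $A_1=V_1\Lambda^{-1/2}T$ and $A_2=V_2\Lambda^{1/2}T$ for isometries $V_1,V_2$. For the contraction $K=V_1^*V_2$, (3) reads

$$|u^*Kv|\le\mu\big(\|u\|\|v\|+\|\Lambda u\|\|\Lambda^{-1}v\|\big). \tag{4}$$

Put a coordinate in block $a$ if its entry of $\Lambda$ lies in $[2^a,2^{a+1})$. By (4), each corner of $K$ with block rows $\le a$ and block columns $\ge a$ has norm at most $3\mu$. Arveson's distance formula [8] states that the largest such corner norm is the distance from $K$ to the strictly block lower triangular matrices. Hence $K=K'+K''$, with $K'$ strictly block lower triangular and $\|K''\|\le3\mu$.

By (4) again, the blocks on the $d$-th subdiagonal of $K'$ have norm at most $\min(2,2^{d+2}\mu)$. Summing over subdiagonals, $Y=\Lambda^{-1/2}K'\Lambda^{1/2}$ satisfies

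$$\|Y\|\le\sum_{d\ge1}2^{(1-d)/2}\min(2,2^{d+2}\mu)\le4\sqrt\mu\;\frac{1+2^{-1/2}}{1-2^{-1/2}}\le24\sqrt\mu .$$

Take polar decompositions $\Lambda^{-1/2}T=O_1Q_1^{1/2}$ and $\Lambda^{1/2}T=O_2Q_2^{1/2}$. Put $M'=O_1^*K'O_2$ and $M''=O_1^*K''O_2$. The left side of the lemma equals $\|Q_1^{\beta/2}(M'+M'')Q_2^{\beta/2}\|_F$. The part with $M''$ gives the second term, because

$$\operatorname{tr}\big(Q_1^\beta M''Q_2^\beta M''^*\big)\le9\mu^2\|Q_1^\beta\|_F\|Q_2^\beta\|_F .$$

For the other part, note that $Q_1^{1/2}M'Q_2^{1/2}=T^*YT$. Heinz's inequality states that $\|P^\beta MQ^\beta\|\le\|M\|^{1-\beta}\|PMQ\|^\beta$ for positive $P,Q$ [9]. Applying it to exterior powers gives, for the singular values $\sigma_l$ and every $r$,

$$\prod_{l\le r}\sigma_l\big(Q_1^{\beta/2}M'Q_2^{\beta/2}\big)\le\prod_{l\le r}\|M'\|^{1-\beta}\|Y\|^\beta\,\sigma_l(T)^{2\beta}.$$

Weak log-majorization implies the corresponding inequality for sums of squares [9]. Since $\|M'\|\le1+3\mu$,

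$$\|Q_1^{\beta/2}M'Q_2^{\beta/2}\|_F^2\le(1+3\mu)^2(24\sqrt\mu)^{2\beta}\operatorname{tr}(Q_1\#Q_2)^{2\beta}.$$

Finally, the Hiai–Petz [10] and Golden–Thompson [9] inequalities state that

$$\operatorname{tr}\big(e^{qH_1}\#e^{qH_2}\big)^{2/q}\le\operatorname{tr}e^{H_1+H_2}\le\operatorname{tr}e^{H_1}e^{H_2}$$

for Hermitian $H_i$ and $q>0$. With $H_i=\beta\ln Q_i$ and $q=1/\beta$ they give $\operatorname{tr}(Q_1\#Q_2)^{2\beta}\le\operatorname{tr}Q_1^\beta Q_2^\beta$. ■

**Theorem 2.2:** (Lower Bound) Every $(\mu,\kappa)$-structure with $N\ge\mu^{-2}$ satisfies

$$m/n\ \ge\ 52^{-2}e^{E}. \tag{5}$$

If $\mu\le24^{-4}$, it also satisfies

$$\ln(m/n)\ \ge\ E/4-14\mu^{1/4}. \tag{6}$$

*Proof:* Scale each $A_i$ so that $I\preceq A_i^*A_i\preceq\kappa^2I$, and fix $\beta\in(0,1]$. We first change variables, in effect normalizing by the matrix power mean of [11].

Put $Q_i=S^*A_i^*A_iS$ and minimize $\sum_i\operatorname{tr}Q_i^\beta$ over $|\det S|=1$. The minimum exists because the objective is at least $\|S\|^{2\beta}$. Differentiating along $Se^{tH}$, for traceless Hermitian $H$, shows that $\sum_iQ_i^\beta$ is a multiple of $I$. Rescale $S$ so that $\sum_iQ_i^\beta=NI$.

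Since $S^*S\preceq Q_i$ for all $i$, operator monotonicity of the power $\beta$ gives $(S^*S)^\beta\preceq I$. Hence $Q_i\preceq\kappa^2I$, and

$$\sum_{i,j}\operatorname{tr}Q_i^\beta Q_j^\beta=N^2n,\qquad\sum_i\|Q_i^\beta\|_F^2\le\kappa^{2\beta}Nn. \tag{7}$$

Replace $A_i$ by $A_iS$, which preserves (1). The $m\times m$ matrix $\sum_i(A_iA_i^*)^\beta$ has trace $Nn$, so

$$N^2n^2/m\le\sum_{i,j}\operatorname{tr}(A_iA_i^*)^\beta(A_jA_j^*)^\beta. \tag{8}$$

Apply Lemma 2.1 to the terms with $i\ne j$. Minkowski's inequality and (7) give

$$\sqrt{n/m}\le(1+3\mu)(24\sqrt\mu)^\beta+\kappa^\beta\big(3\mu+N^{-1/2}\big). \tag{9}$$

Let $\beta_0=E/R\le2$, so that $\mu\kappa^{\beta_0}=\mu^{\beta_0/2}=e^{-E/2}$. If $\beta_0\le1$, then (9) with $\beta=\beta_0$ gives $\sqrt{n/m}\le52e^{-E/2}$.

If $\beta_0>1$, take $\beta=1$. By (2) with $s=1$ we have $\|A_i^*A_j\|_F\le\mu\|Q_i+Q_j\|_F$ for $i\neq j$. Then (7) and (8) give $\sqrt{n/m}\le3\mu\kappa\le3e^{-E/2}$. This proves (5).

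For (6), take $\beta=\beta_0/2$ in (9). Since $24\sqrt\mu\le\mu^{1/4}$ and $\kappa^\beta\le\mu^{-1/2}$,

$$\sqrt{n/m}\le e^{-E/8}+7\sqrt\mu\le e^{-E/8}\big(1+7\mu^{1/4}\big).\qquad■$$

*Remark 1:* The model of [1] also allows perturbations $\sum_ip_iy_i$ of the observations. Incoherence at every $x_0$ is then condition (1) for the matrices $[A_i\,|\,y_i]$. Theorem 2.2 applies to them when they have full column rank.

*Remark 2:* Complex unknowns are essential in Theorem 2.2. If (1) is required only for real $x$, Hurwitz–Radon matrices [12] give $\mu=0$, $\kappa=1$ and $m=n$ for any $N$, with $n$ a large power of two. The structures below are real and satisfy (1) for all complex $x$.

## III. PROPOSED STRUCTURES THAT MATCH THE BOUND

All three constructions attach to each index $i$ a weight on the coordinates. The matrix $A_i$ moves coordinates so as to raise its own weight much more than any other. The few coordinates that cannot be raised are sent to random subspaces.

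**Lemma 3.1:** (Raising Maps) Let $X,Z$ be finite sets, with $|X|=n$. For $i\le N$ let $D_i$ and $F_i$ be positive diagonal matrices indexed by $X$ and $Z$. Let $U_i$ be a real $Z\times X$ matrix with at most $\delta n$ zero columns, whose other columns form a matrix with singular values in $[1,\rho]$. Suppose that for some $\theta>0$ and all $i\ne j$,

$$F_iU_i=\theta\,U_iD_i,\qquad\|F_jU_iD_j^{-1}\|\le\theta\sqrt{\mu/2}. \tag{10}$$

Then there is a real $(\mu,\kappa)$-structure with $\kappa=\rho\max_i\operatorname{cond}(D_i)$ and

$$m\le|Z|+C\mu^{-2}(\delta n+\ln N).$$

*Proof:* Let $V_i:\mathbb R^X\to\mathbb R^{m'}$ be independent uniformly random isometries on the coordinates where $U_i$ vanishes, and zero on the others. Two independent uniform unit vectors have inner product above $\mu/4$ in modulus with probability at most $2e^{-m'\mu^2/32}$. Take a union bound over pairs $i\neq j$ and over $\frac14$-nets of size $9^{\delta n}$. It gives a choice with all $\|V_i^TV_j\|\le\mu/2$ and $m'\le C\mu^{-2}(\delta n+\ln N)$.

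Let $A_i$ be $U_iD_i$ stacked on $V_iD_i$. Then $\|D_ix\|\le\|A_ix\|\le\rho\|D_ix\|$. Since $F_i$ and $F_j$ commute,

$$|\langle U_iD_ix,U_jD_jx\rangle|=\theta^{-2}|\langle F_jU_ix,F_iU_jx\rangle|\le\tfrac\mu2\|D_jx\|\|D_ix\|.$$

The lower blocks obey the same bound, and (1) follows. ■

Taking $Z$ empty and $D_i=I$ recovers the random subspace bound

$$\kappa=1,\qquad m\le C\mu^{-2}(n+\ln N). \tag{11}$$

Definition 1 is preserved by block diagonal repetition and by deleting the same columns from every $A_i$. A structure with $n_0$ columns therefore yields one for each $n\ge n_0$, with at most twice the ratio.

### III-A. Attaining the Bound with Trees

**Theorem 3.2:** (Sharpness) Let $L\ge1$ be an integer and $\kappa=(2/\mu)^{L/2}$. For every $N$ and all large $n$ there is a real $(\mu,\kappa)$-structure with $m/n\le Ce^E$.

*Proof:* Let $b=\lceil\mu^{-2/(L+1)}\rceil$ and $\theta=\sqrt{2/\mu}$. Let $\Omega$ be the vertex set of the complete $b$-ary tree with leaves at height $0$ and root at height $L$. Put $X=\Omega^N$ and $Z=\Omega^N\times[b]$. At a word $\omega$, let both $D_i$ and $F_i$ equal $\theta^{\operatorname{height}(\omega_i)}$.

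The map $U_i$ replaces $\omega_i$ by its parent and records in $[b]$ which child it was. It vanishes when $\omega_i$ is the root, so $\delta\le b^{-L}\le b\mu^2$. We have $\rho=1$, $F_iU_i=\theta U_iD_i$ and $F_jU_iD_j^{-1}=U_i$. Since also $\mu^{-2}\ln N\le b|X|$, Lemma 3.1 gives $m\le Cbn$. Finally,

$$\frac{2R}{L+1}-E\le\frac{2L\ln2}{(L+1)^2},$$

so $b\le Ce^E$. ■

Here $n$ is exponential in $N$. Sparse recovery is mainly of interest when $N>m$, and the next two constructions reach that range.

### III-B. Overcomplete Structures

**Theorem 3.3:** (Overcomplete Structures) Let $\tau\ge C$ be an integer, and suppose that

$$\ln n\ge C\tau^2R\,\ln\big(\tau+R^{-1}\ln N\big). \tag{12}$$

Then there is a real $(\mu,\mu^{-C\tau})$-structure with $\ln(m/n)\le C(R/\tau+\mu)$.

*Proof:* Let $\epsilon$ be a small absolute constant and $b=\lceil e^2/\epsilon\rceil$. Assume $\tau\ge32b$, and set

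$$s=\lceil\log_2(1/\mu)\rceil,\quad\ell=\tau^2s,\quad H=4\tau s,\quad H'=H+4s,\quad q=\Big\lceil\frac{\ln(e\tau^2)+2s^{-1}\ln N}{\epsilon}\Big\rceil .$$

*Step 1: Two random choices.* There is an orthogonal $q\times q$ matrix $W$ whose submatrices with at most $\epsilon q$ rows and $\epsilon q$ columns have norm at most $1/8$. Indeed, by a union bound over supports and $\frac14$-nets, a Haar matrix fails with probability at most $2(9e/\epsilon)^{2\epsilon q}e^{-q/512}<1$.

Choose independent uniform functions $u_i:[\ell]\times[q]\to[b]$. Call a site $t\in[\ell]$ *bad* for $i\ne j$ if $u_i(t,a)=u_j(t,a)$ for more than $\epsilon q$ values of $a$. This has probability at most $e^{-\epsilon q}$. A pair has $s$ or more bad sites with probability at most $(e\tau^2e^{-\epsilon q})^s\le N^{-2}$. Fix a choice in which no pair does.

*Step 2: Weights.* Let $\Sigma=\{\pm1\}\times[q]\times[b]$. The *$i$-charge* of the symbol $(\sigma,a,a')$ at site $t$ is $\sigma$ if $a'=u_i(t,a)$, and $0$ otherwise. A word in $\Sigma^\ell$ thus has an *$i$-pattern* in $\{-1,0,1\}^\ell$, whose sum we call $h_i$. Put

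$$n_0=|\Sigma|^\ell,\quad\gamma=96bs/\tau,\quad M=\lceil n/n_0\rceil,\quad M'=\lceil e^\gamma M\rceil .$$

Let $X=\Sigma^\ell\times[M]$ and $Z=\Sigma^\ell\times[M']$, and call the last coordinate the tag. Let $D_i$ and $F_i$ equal $4^{\bar h_i}$, where the bar denotes clipping to $[-H',H']$. Their condition numbers are at most $4^{2H'}\le\mu^{-C\tau}$.

Call a pattern *typical* if it has at least $\ell/(2b)$ nonzero entries and its sum lies in $[-H,H]$. For a uniform word the charges are independent, and take each value $\pm1$ with probability $1/(2b)$. By Hoeffding's inequality, the fraction of words with an atypical $i$-pattern is at most

$$e^{-\ell/(2b^2)}+2e^{-H^2/(2\ell)}\le3\mu^8\triangleq\delta .$$

*Step 3: The maps $U_i$.* Consider the typical patterns with a fixed support of size $v$ and a fixed sum $h$. Join each to the patterns obtained by changing $2s$ entries from $-1$ to $+1$. This is a biregular bipartite graph. Since $H'/v\le16b/\tau\le1/2$, the ratio of the sizes of its sides is

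$$\binom v{(v+h)/2}\Big/\binom v{(v+h)/2+2s}\le\Big(\frac{v+H'}{v-H'}\Big)^{2s}\le e^\gamma .$$

Hall's theorem gives an injection, along these edges, from typical patterns tagged by $[M]$ to patterns tagged by $[M']$. Different supports or sums have disjoint images.

The words with a given $i$-pattern form a product set, in which each charged site contributes a factor indexed by $a\in[q]$. Let $U_i$ map the span of each typical tagged class onto the span of its image, acting by $W$ at the $2s$ changed sites and by the identity elsewhere. Let $U_i$ vanish on atypical words. Then $\rho=1$, and $F_iU_i=\theta U_iD_i$ with $\theta=16^{2s}$.

*Step 4: The other weights.* Let $j\ne i$. Fix a typical tagged class and the symbols at its unchanged sites. The matrix $F_jU_iD_j^{-1}$ is a direct sum of the resulting pieces, so it suffices to bound each piece.

Let $g$ be the total $j$-charge of the unchanged sites. For a changed site $t$, let $P_t$ project onto the indices $a$ with $u_i(t,a)=u_j(t,a)$. An input word has $h_j=g-\alpha$ and an output word has $h_j=g+\alpha'$, where $\alpha,\alpha'$ count the changed sites that carry such an index. Clipping is 1-Lipschitz, so

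$$\overline{g+\alpha'}-\bar g\le\alpha',\qquad\bar g-\overline{g-\alpha}\le\alpha .$$

Up to diagonal contractions on both sides, the piece is therefore

$$\bigotimes_t\,(I+3P_t)\,W\,(I+3P_t).$$

Every factor has norm at most $16$. At a site that is not bad, splitting into blocks gives the bound $16\|P_tWP_t\|+4+1\le7$. At least $s$ changed sites are not bad. Hence the norm is at most $2^{-s}\theta\le\theta\sqrt{\mu/2}$, which proves (10).

*Step 5: Counting rows.* Condition (12) gives $n_0\le\mu n$. Also $\mu^{-2}\ln N\le4^sqs\le n_0$. Apply Lemma 3.1 and delete the surplus columns. We obtain $m\le e^\gamma(n+2n_0)+C\mu n$, so $\ln(m/n)\le\gamma+C\mu$. ■

### III-C. Attaining the Bound with Overcomplete Structures

**Theorem 3.4:** (Overcomplete Sharpness) For each integer $L\ge1$ there is $C_L$ with the following property. For every $\mu$, every $B\ge 1$ and all sufficiently large $n$, there is a real $(\mu,\kappa)$-structure with

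$$N\ge n^B,\qquad\kappa=C_L\,\mu^{-L/2},\qquad m/n\le C_L\,\mu^{-2/(L+1)}.$$

By (5), this ratio is optimal up to a factor depending only on $L$.

*Proof:* Let $b=\lceil\mu^{-2/(L+1)}\rceil$ and $\theta=C_0/\sqrt\mu$, with $C_0$ a large absolute constant. We choose $\lambda$ large, then $\eta=2^{-r}$ small, then an integer $t$ large, and finally let $d\to\infty$.

*Step 1: A height function.* One period of $\psi$ consists of intervals $I_0,\dots,I_L$ with $|I_l|=\lambda b^{L-l}$, on which $\psi=l$. Consecutive intervals are joined by linear ramps of length $\lambda$, and a last ramp of length $L\lambda$ returns to $0$. Keep the whole periods inside $[-\eta^{-2/3},\eta^{-2/3}]$ and set $\psi=0$ elsewhere. Then $\psi$ is $1/\lambda$-Lipschitz.

Call $z$ *regular* if it lies in some $I_l$, $l<L$, of a kept period. At most a fraction $(2L+1)b^{-L}$ of each kept period is not regular. With $\phi$ the standard normal density, put

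$$w(z,z')=\frac1{|I_{l+1}|\,\phi(z'-z)}$$

if $z\in I_l$ and $z'\in I_{l+1}$ in the same kept period, and $w=0$ otherwise. The integral of $w(z,z')\phi(z'-z)$ over $z'$ is $1$ for regular $z$, and its integral over $z$ is at most $b$. In either variable, the supremum and total variation of $w$ are bounded independently of $\eta,t,d$.

*Step 2: A small Gaussian space.* Let $\Delta=2^d$. Let $X\subset\{\pm1\}^\Delta$ be the multiplicative group of vectors $(-1)^f$, where $f$ is a polynomial of degree at most $rt$ on $\mathbb F_2^d$. Then $|X|\ge\Delta$ and $\ln|X|\le(d+1)^{rt}$.

Let $\zeta=(-1)^{f_1\cdots f_r}$, with independent uniform $f_l$ of degree at most $t$. Its entries are $t$-wise independent and equal $-1$ with probability $\eta$. The kernel $P(\omega,\omega')=\Pr(\omega\zeta=\omega')$ is symmetric. Chebyshev's inequality, applied to the number of disagreeing entries, gives $P\le1/(\eta\Delta)$.

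Let $N=\lceil e^{\sqrt\Delta}\rceil$. Random choice gives $v_1,\dots,v_N\in\{\pm1\}^\Delta$ with $|\langle v_i,v_j\rangle|\le\Delta^{4/5}$ for $i\ne j$. Define

$$z_i(\omega)=\frac{\langle v_i,\omega\rangle}{\sqrt{4\eta(1-\eta)\Delta}},\qquad\xi_i=z_i(\omega\zeta)-(1-2\eta)z_i(\omega).$$

For fixed $\omega$, the moments of $(\xi_i,\xi_j)$ up to order $t$ are the same as if $\zeta$ had independent entries. As $d\to\infty$ they tend to those of a standard Gaussian pair, uniformly in $\omega$ and $i\ne j$. By the method of moments, the probabilities of all rectangles are within any prescribed error of the Gaussian ones, once $t$ and then $d$ are large.

Likewise, for uniform $\omega$, the law of $z_i(\omega)$ is close to a centered Gaussian with standard deviation of order $\eta^{-1/2}$. This is much larger than a period and much smaller than $\eta^{-2/3}$. So $z_i(\omega)$ is regular outside a fraction $\delta=(2L+2)b^{-L}$ of $X$.

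*Step 3: Transition masses.* Put $\pi_i(\omega,\omega')=P(\omega,\omega')\,w(z_i(\omega),z_i(\omega'))$. On the kept periods the drift $2\eta|z_i|$ is at most $2\eta^{1/3}$. Steps 1 and 2 and the symmetry of $P$ therefore give

$$0.9\le\sum_{\omega'}\pi_i(\omega,\omega')\le1.1\ \text{ if }z_i(\omega)\text{ is regular},\qquad\sum_\omega\pi_i(\omega,\omega')\le2b. \tag{13}$$

For $j\ne i$, call $(\omega,\omega')$ *bad* if $|\psi(z_j(\omega'))-\psi(z_j(\omega))|>1/\ln\theta$. Fix either endpoint and generate the other with $\zeta$. The pair can be bad only if $|\xi_j|>\lambda/(2\ln\theta)$. To see this, suppose $|\xi_j|$ is at most that value. If $|z_j|\le2\eta^{-2/3}$ at the fixed endpoint, the drift is at most $4\eta^{1/3}$ and the Lipschitz bound applies. If not, $\psi$ vanishes at both endpoints.

By the joint Gaussian approximation, bad pairs contribute to either sum in (13) at most

$$2b\,\Pr\big(|\mathcal N(0,1)|>\lambda/(2\ln\theta)\big)$$

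plus an arbitrarily small error. We choose $\lambda$ so that this total is at most $\theta^{-2L}$.

*Step 4: The maps $U_i$.* We use the following bound [13, Theorem 2.1]. Let $G$ have $n$ columns and independent centered Gaussian entries. Suppose their variances are at most $\sigma^2$, with row sums at most $\alpha^2$ and column sums at most $\alpha'^2$. Then

$$\mathbb E\|G^TG-\mathbb EG^TG\|\le C\big(\alpha\alpha'+\alpha^2+\alpha'\sigma\sqrt{\ln n}+\sigma^2\ln n\big). \tag{14}$$

Let $Z=X\times[C_1b]$, with $C_1$ a large absolute integer. Let $D_i$ and $F_i$ equal $\theta^{\psi(z_i)}$. Give $U_i$ independent centered Gaussian entries, with variance $2\pi_i(\omega,\omega')/(C_1b)$ in row $(\omega',\nu)$ and column $\omega$. The support of $w$ ensures that $F_iU_i=\theta U_iD_i$.

All variances are $O(1/\Delta)$, so the last two terms of (14) tend to zero. By (13), (14) and Markov's inequality, with probability at least $3/4$ the regular columns of $U_i$ have singular values in $[1,2]$.

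Passing to $F_jU_iD_j^{-1}$ multiplies variances by at most $\theta^{2L}$ on bad pairs and by at most $e^2$ on the others. The row and column sums stay below $20$, so by (14) the expected norm is at most an absolute constant. By Gaussian concentration, the norm exceeds this constant by $1$ with probability $e^{-\Omega(\Delta)}=o(1/N)$. For large $C_0$, each $U_i$ can therefore be chosen to satisfy (10) for all $j\neq i$.

Lemma 3.1 gives condition numbers at most $2\theta^L$ and $m\le C_Lb|X|$. For a given large $n$, take the largest $d$ with $|X|\le n$ and use repetition. Then $\ln n\le(d+2)^{rt}$, so $N\ge n^B$. ■

## IV. CONSEQUENCES AND APPLICATIONS

### IV-A. The Trade-off for General Condition Numbers

**Corollary 4.1:** Let $\mu\le c$, $E\ge\mu^{1/5}$ and $N\ge\mu^{-2}$. Put $t=2R/E$ and assume $\ln n\ge Ct^2R\ln(2t+R^{-1}\ln N)$. Then the least $m$ for which a $(\mu,\kappa)$-structure exists satisfies

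$$c\,\ln^2\frac1\mu\ \le\ \ln\frac mn\cdot\ln\frac{\kappa^2}\mu\ \le\ C\,\ln^2\frac1\mu .$$

*Proof:* The lower bound follows from (6). For the upper bound, use (11) if $t$ is below a large absolute constant. Otherwise use Theorem 3.3 with $\tau=\lfloor\ln\kappa/(CR)\rfloor$, which is of order $t$. ■

### IV-B. Sparsity Certified for Every Unknown

The test of [1] at sparsity $k$ requires $\mu$ of order $1/k$. Theorems 2.2 and 3.4, together with (11), give the optimal ratio for large $n$ and $N=n^B$, up to factors independent of $k$:

| Condition number | $1$ | $k^{1/2}$ | $k$ | $k^{3/2}$ | $k^{L/2}$ |
|---|---|---|---|---|---|
| Optimal $m/n$ | $k^2$ | $k$ | $k^{2/3}$ | $k^{1/2}$ | $k^{2/(L+1)}$ |

Theorem 3.3 also lets $k$ grow with $n$. Fix $\eta\in(0,1)$ and $B$. There is $a>0$ such that, for $N=n^B$ and all large $k\le n^a$, the ratio $k^\eta$ is achieved with $\kappa\le k^{C/\eta}$. By (5), $\kappa\ge k^{1/\eta-1/2-o(1)}$ is necessary.

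For fixed $k$ and $\eta$, the same theorem gives $m\le(1+\eta)n$ with $N=\exp(n^{a})$ for large $n$, where $a>0$ and $\kappa$ depend only on $k$ and $\eta$. For $k$ large in terms of $\eta$, Corollary 4.1 shows that the least possible $\ln\kappa$ is of order $\eta^{-1}\ln^2k$.

*Remark 3:* The lower bounds concern the coherence test, which is only a sufficient condition for recovery. Gaussian structures satisfy a restricted isometry condition at every $x_0$ with $m$ of order $(n+k)\ln N$ [14]. That condition involves all supports of size $2k$, whereas (1) involves only pairs.

## V. CONCLUSION

The number of equations needed for incoherence at every unknown is governed by the conditioning of the structure matrices. The classical ratio $\mu^{-2}$ is the endpoint $\kappa=1$ of the bound $\exp\big(2\ln^2(1/\mu)/\ln(\kappa^2/\mu)\big)$. This bound is sharp up to constants when $\kappa\asymp\mu^{-L/2}$ for an integer $L$. Between these values we determine only the order of its exponent. The constructions are existence results with large constants, and the optimal ratio for real unknowns remains open.

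## VI. REFERENCES

[1] M. Pilanci and O. Arikan, "Recovery of sparse perturbations in least squares problems," in *Proc. IEEE ICASSP*, 2011.

[2] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[3] P. W. H. Lemmens and J. J. Seidel, "Equi-isoclinic subspaces of Euclidean spaces," *Indag. Math.*, 1973.

[4] R. Calderbank, A. Thompson, and Y. Xie, "On block coherence of frames," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[5] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," *arXiv:1111.0253*, 2011.

[6] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer, "Making the long code shorter," *SIAM J. Comput.*, vol. 44, 2015.

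[8] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[9] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[10] F. Hiai and D. Petz, "The Golden–Thompson trace inequality is complemented," *Linear Algebra Appl.*, vol. 181, 1993.

[11] Y. Lim and M. Pálfia, "Matrix power means and the Karcher mean," *J. Funct. Anal.*, vol. 262, 2012.

[12] D. B. Shapiro, *Compositions of Quadratic Forms*, de Gruyter, 2000.

[13] T. T. Cai, R. Han, and A. R. Zhang, "On the non-asymptotic concentration of heteroskedastic Wishart-type matrix," *Electron. J. Probab.*, 2022; *arXiv:2008.12434*.

[14] K. Lee, Y. Wu, and Y. Bresler, "Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
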